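# Counting Local Optima in Single Facility Location Problems with Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of stationary points of the planar Euclidean location problem with $n$ attracting or repelling users. For evenly spread users, and analytic attraction and repulsion functions with nonzero slope at the origin and polynomially bounded condition number, the service area contains at most $n^{1+o(1)}$ stationary points. For Weber's problem with evenly spread, uniformly separated users and $L$-bit data, $L\ge\log n$, there are at most $nL^{O(1)}$ outside a thin boundary strip. For Weber's problem with arbitrary users, not all on a circle or line, the number is polynomial in $n$ and the condition number. Without a restriction on the data there can be $cn^{3/2}$ strict local minima.

**Key words:** Facility location, global optimization, local optima, Weber's problem, subharmonic functions.

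## 1. Introduction

Weber's problem asks for a point of the plane that minimizes a weighted sum of distances to $n$ users. Positive weights make it convex. Negative weights, which model repulsion, do not, and global methods for this case were given by Chen *et al.* [4] and by Maranas and Floudas [13]. Tuy, Al-Khayyal and Zhou [16] let each user have its own attraction or repulsion function, and solved instances with up to 100,000 users by d.c. programming. All these methods are motivated by the possibility of many local optima. How many can there be?

For polyhedral gauges [14] the Weber objective is piecewise linear, and it suffices to count the faces of a line arrangement. For Euclidean distances the question resembles Maxwell's problem on the equilibria of point charges. There Gabrielov, Novikov and Shapiro [8] obtained a bound $2^{O(n^2)}$ from Khovanskii's theory [12]. Zolotov [17] and Edelsbrunner, Fillmore and Oliveira [5] reduced it to a single exponential. Enciso and Peralta-Salas [6] used complex analysis to exclude curves of equilibria for charges of one sign, with a bound of order $2^nn^3$. Maxwell's conjectured bound $(n-1)^2$ is false [1]. Much better estimates hold in one variable ([15]; see also [2]). For the planar location problem we know of no earlier subexponential bound. The obstacle is that eliminating $n$ square roots counts the solutions of $2^n$ problems at once.

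We prove the following results. The condition number $\kappa$ and the notion of even spread are defined in Section 2.

1. For Weber's problem there are at most $(n\kappa)^C$ stationary points, apart from those on a circle or line through all users (Theorem 1).
2. For general analytic attraction and repulsion functions, a bounded and nonzero number of users in each cell of a grid, and $\kappa\le n^{O(1)}$, the service area contains at most $n^{1+O(1/\log\log n)}$ stationary points (Theorem 2). Such problems can have $n$ local optima.
3. For Weber's problem with such users, uniformly separated, the dependence on the data improves exponentially. With $L$-bit data, $L\ge\log n$, there are at most $nL^C$ stationary points outside a boundary strip $O(\log L)$ cells wide (Theorem 3).
4. No almost linear bound holds for unrestricted data (Theorem 4).

The method gives each complex solution a weight that is small for nearly all sign patterns. The weighted count is subharmonic along a homotopy to a system whose solutions can be listed. This inequality is an elementary relative of the Oka inequality of Fornæss and Sibony [7]. The weights come from Riesz products and from harmonic measure, used as in the classical cross theorem. The count of sign patterns in Section 5 follows the entropy estimate for lamplighter groups [11]. Lemma 5 combines the auxiliary polynomial method, as in [3], with an idea from the study of doubly ruled surfaces [9].

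Section 2 states the assumptions and Section 3 gives the complex reformulation. Sections 4 to 7 contain the four theorems. An appendix proves Lemma 5.

## 2. The Location Problem

Identify $R^2$ with $\mathbb C$. The users are $n\ge3$ distinct points $a_j$ of the square $M=[0,1]^2$, and the objective is

$$F(x)=\sum_{j=1}^n q_j(|x-a_j|).$$

The sign that distinguishes attraction from repulsion is absorbed in $q_j$. *Weber's problem* is the case $q_j(t)=w_jt$ with $w_j\neq0$. A *stationary point* is a point, other than a user, where $\nabla F=0$. Every local optimum in the interior of $M$ is a user or a stationary point. From now on, lines count as circles.

We say that **condition $(\kappa,\tau)$** holds if each $q_j$ extends holomorphically to the complex $\tau$-neighborhood of $[0,2]$, with $|q_j'|\le\kappa$ there, and

$$|q_j'(0)|\ge1/\kappa,\qquad |a_i-a_j|\ge1/\kappa\quad(i\ne j).$$

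No convexity or monotonicity is assumed. For Weber's problem $\tau$ plays no role.

The users are **$(\ell,\Lambda)$-even** if $M$ can be divided into equal closed square *cells*, of side $s$, each of which contains at most $\Lambda\ell$ users, including $\ell$ users at mutual distances at least $s/(\Lambda\sqrt\ell)$. For $\ell=1$ this says that each cell contains between $1$ and $\Lambda$ users. We extend the grid of cells to the whole plane.

Constants $C,c,C_1,\dots$ are absolute, or depend only on $\Lambda$ when evenness is assumed. We write $t_+=\max(t,0)$, and psh for plurisubharmonic.

## 3. Complex Reformulation of the Location Problem

Assume condition $(\kappa,\tau)$. Let $K\ge\max(n,\kappa)$ exceed a suitable absolute constant, and put $R=K^{100}$. We work in one of two settings.

(I) $\Delta$ is an open disc with center $p\in M$ and radius $\varrho\in[1/K,1]$. It contains a user, and $\tau\ge4\varrho$.

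(II) The problem is Weber's, and $\Delta=\mathbb C$.

Let $J$ index the users in the concentric disc $2\Delta$, and define

$$Y=\{(z,\zeta,(u_j)_{j\in J}):\ z,\bar\zeta\in\Delta,\ \ u_j\ne0,\ \ z-a_j=u_j^2(\zeta-\bar a_j)\}.$$

This is a smooth complex surface. Local coordinates are $(\zeta,u_j)$ where $\zeta=\bar a_j$, and $(z,\zeta)$ elsewhere. For $j\notin J$, let $u_j(z,\zeta)$ be the holomorphic solution of the same equation that equals $(z-a_j)/|z-a_j|$ when $\zeta=\bar z$.

Put $r_j=u_j(\zeta-\bar a_j)=(z-a_j)/u_j$. In setting (I) every $r_j$ stays within $3\varrho$ of $[0,2]$. Hence in both settings

$$A=\sum_{j=1}^n q_j'(r_j)\,u_j,\qquad B=\sum_{j=1}^n q_j'(r_j)/u_j$$

are holomorphic on $Y$. We identify a point $x\in\Delta$, other than a user, with the point of $Y$ given by $z=\bar\zeta=x$ and $u_j=(x-a_j)/|x-a_j|$. There $A=\bar B=\nabla F(x)$. Let

$$Y_0=\{|A|\le2R,\ |B|\le 2R\}.$$

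LEMMA 1. *(i) On $Y_0$ we have $|u_j/u_l|\le R^4$ for all $j,l$. In setting (I) we also have $R^{-5}\le|u_j|\le R^5$.*

*(ii) Let $|\lambda|=R$. Every solution of $A=B=\lambda$ is simple and satisfies $|z-a_i|\le K^{-10}$, $|\zeta-\bar a_k|\le K^{-10}$ for some $i\ne k$. It is determined by $i$, $k$ and the branches of the $u_j$, $j\ne i,k$, on this bidisc.*

*Proof.* Let $a_i$ be a user nearest to $z$, and $a_k$ a user nearest to $\bar\zeta$. Choose $m\ne i,k$ and put $\nu=|u_m|$. For $j\ne i$ we have $|z-a_j|\ge1/(2K)$, so $|z-a_l|\le5K|z-a_j|$ for all $l$. The analogous inequality holds for $\zeta$. Therefore $|u_j|\le5K\nu$ for $j\ne k$, and $|u_j|\ge\nu/(5K)$ for $j\neq i$. This gives

$$|A-q_k'(r_k)u_k|\le5K^3\nu,\qquad |B-q_i'(r_i)/u_i|\le5K^3/\nu. \tag{1}$$

Suppose that $|u_k|\ge K^{20}\nu$, and let $\beta=|\zeta-\bar a_k|$. Then $K^{40}\beta\le5K(\beta+2)$, so $\beta\le K^{-38}$ and consequently $\nu\ge1/K$. Moreover $|q_k'(r_k)|\ge1/(2K)$. This is trivial in setting (II), and follows from $|r_k|^2\le3\beta$ and Schwarz's lemma in setting (I). With (1) we obtain

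$$|u_k|\ge K^{20}\nu\ \Longrightarrow\ |\zeta-\bar a_k|\le K^{-38},\quad \nu\ge1/K,\quad |A|\ge|u_k|/(4K). \tag{2}$$

The symmetric statement holds for $1/u_i$, $1/\nu$, $z$ and $B$. On $Y_0$ it follows that $|u_k|/\nu\le R^2$ and $\nu/|u_i|\le R^2$. In setting (I) we always have $1/K\le\nu\le K$. This proves (i).

For (ii), assume by symmetry that $\nu\le1$. By (1), $|u_k|\ge R/(2K)$, so (2) applies. Since $\nu\ge1/K$, (1) now gives $1/|u_i|\ge R/(2K)$, and the symmetric form of (2) applies too. In particular $i\ne k$.

Fix the other branches, and take $\xi=u_i$ and $\eta=1/u_k$ as coordinates. The equations $z-a_i=\xi^2(\zeta-\bar a_i)$ and $\zeta-\bar a_k=\eta^2(z-a_k)$ determine $z$ and $\zeta$. The functions $\xi B$ and $\eta A$ extend holomorphically to $|\xi|,|\eta|\le K^{-10}$ and are bounded there by $2K$. Our solution is a fixed point of $(\xi,\eta)\mapsto(\xi B,\eta A)/\lambda$. By Cauchy's estimate this map is a contraction of the bidisc of half the radius. The solution is therefore unique and simple. □

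PROPOSITION 1. *Let $v\ge0$ be psh on $Y$, with $\{v>0\}\cap Y_0$ relatively compact in $Y$. Then $A$ and $B$ have finitely many common zeros with $v>0$, and*

$$\sum_{A=B=0}v\ \le\ \sup_{|\lambda|=R}\ \sum_{A=B=\lambda}v .$$

*Proof.* Suppose that an irreducible component of $\{A=B=0\}$ of positive dimension meets $\{v>0\}$. Then $v$ attains a positive maximum on it and is constant on it. The component is then compact, which is impossible in affine space. So the common zeros with $v>0$ are isolated.

The set $\{A=B\}$ is a curve, because $A$ is unbounded and $B$ is bounded as $\bar\zeta$ approaches a user with $z$ generic. Let $Z$ be the normalization of the union of its components on which $A$ is not constant. Put

$$\Phi(\lambda)=\sum_{y\in Z,\ A(y)=\lambda}v(y),\qquad|\lambda|<2R, \tag{3}$$

counting multiplicities. Near a given $\lambda$, only finitely many local branched covers contribute, by compactness. Hence $\Phi$ is subharmonic. The value $\Phi(0)$ accounts for every isolated common zero with $v>0$, and on $|\lambda|=R$ all multiplicities are one. The maximum principle completes the proof. □

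Compact support will come from the following function. For three users, say $a_1,a_2,a_3$, let $\Gamma(z,\zeta)$ be the determinant with rows $(1,z,\zeta,z\zeta)$ and $(1,a_j,\bar a_j,|a_j|^2)$, $j=1,2,3$. Then $\Gamma(x,\bar x)=0$ is the circle through them. Since $\Gamma(a_j,\bar a_j)=0$, the function

$$h=\Gamma/(r_1r_2r_3) \tag{4}$$

is holomorphic on $Y$.

## 4. Weber's Problem with Arbitrary Users

We use setting (II). The Hilbert curve $\gamma:[0,1]\to M$ carries length to area and satisfies $|\gamma(t)-\gamma(t')|^2\le20|t-t'|$. Choose one parameter for each user, and number the users in the order of their parameters.

LEMMA 2. *For every $i$,*

$$\sum_{j:\ i\notin\{j,j+1\}}\log\cosh\log\frac{|a_i-a_{j+1}|}{|a_i-a_j|}\le C\log K .$$

*Proof.* Put $d(t)=\max(|\gamma(t)-a_i|,1/K)$. Let $I$ be the parameter interval between $a_j$ and $a_{j+1}$, and let $\alpha\le\alpha'$ be the two distances. The hyperbolic cosine equals $1+(\alpha'-\alpha)^2/(2\alpha\alpha')$, which is at most $1+20|I|/\alpha^2$. At parameter distance $t$ from the endpoint belonging to $\alpha$ we have $d^2\le2(\alpha^2+20t)$. So the $j$th term is at most $40\int_Id^{-2}$. Finally, $\int_0^1d^{-2}$ is the area integral of $\max(|x-a_i|,1/K)^{-2}$ over $M$, which is $O(\log K)$. □

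THEOREM 1. *In Weber's problem let $1/\kappa\le|w_j|\le\kappa$ and $|a_i-a_j|\ge1/\kappa$ for $i\ne j$. Then $F$ has at most $(n\kappa)^C$ stationary points in the plane, apart from those on a circle through all the users, if there is one.*

*Proof.* Take $K=Cn\kappa$. Through each user draw $4n$ lines at equal angles. The arrangement has $O(n^4)$ faces of all dimensions. Fix a face that is not a user and a point $x_0$ in it. Define

$$\omega_j=\frac{u_{j+1}/u_j}{(u_{j+1}/u_j)(x_0)},\qquad g=\prod_{j<n}\frac{(1+\omega_j)^2}{4\omega_j}.$$

On the face, $\omega_j=e^{i\theta_j}$ with $|\theta_j|\le\pi/(2n)$. So $|g|=\prod\cos^2(\theta_j/2)\ge1/2$ there.

We now sum $|g|$ over the solutions in Lemma 1(ii) with given $i,k$. At most four factors involve $u_i$ or $u_k$, and each is at most $R^4$. In the others, $\omega_j=\pm\omega_j^0(1+O(K^{-8}))$, where $\omega_j^0$ is a value of $\omega_j$ at $(a_i,\bar a_k)$. Each pattern of these signs comes from at most eight choices of branches. Also

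$$\frac{|1+\omega|^2+|1-\omega|^2}{4|\omega|}=\cosh\log|\omega| .$$

The sum is therefore at most $CR^{16}\prod\cosh\log|\omega_j^0|$. Each $\log|\omega^0_j|$ is half the difference of the logarithmic ratios in Lemma 2 for $i$ and for $k$. Since $\log\cosh$ is even and convex, the product is at most $K^C$. Summing over $i,k$ gives

$$\sum_{A=B=\lambda}|g|\le K^C\qquad(|\lambda|=R).$$

Let $h$ be as in (4). On $Y_0$ the ratios $u_j/u_l$ are bounded, so $g$ is bounded. For the same reason, $|z-a_j|\asymp1+|z|$ and $|\zeta-\bar a_j|\asymp1+|\zeta|$ on $Y_0$ when $|z|+|\zeta|$ is large, with constants depending on $K$. Hence $h\to0$ at infinity on $Y_0$. The part of $Y_0$ where $z,\zeta$ are bounded is relatively compact.

Proposition 1 thus applies to $v=(|g||h|^\varepsilon-1/4)_+$. Letting $\varepsilon\to0$, we find at most $K^C$ stationary points in the face that lie off the circle through $a_1,a_2,a_3$. If some user $a_l$ is off this circle, repeat the argument with $a_1,a_2,a_l$. The two circles share only $a_1$ and $a_2$. □

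The exception is necessary. By Ptolemy's inequality, three users with suitable signed weights have a whole arc of global minima.

COROLLARY 1. *In setting (II), if the users are not on one circle, the common zeros of $A$ and $B$ lie over finitely many points $(z,\zeta)$.*

*Proof.* Apply Proposition 1 to $(|h|-\varepsilon)_+$. Every curve in the algebraic set $\{A=B=0\}$ then lies over $\{\Gamma=0\}$, for every triple. Two different circles have finitely many common complex points. □

## 5. General Attraction and Repulsion Functions

Let the users be $(\ell,\Lambda)$-even. Fix a cell $P_0\subset M$ with center $p$, and use setting (I). Let

$$S=\{(z,(e_j)_{j\in J}):\ z\in\Delta,\ e_j^2=z-a_j\}.$$

This Riemann surface is a branched cover of $\Delta$. A *lift* of a point of $Y$ is a pair $(\tilde z,\tilde w)\in S^2$ over $(z,\bar\zeta)$ with $e_j(\tilde z)=u_j\overline{e_j(\tilde w)}$ for $j\in J$. A real point $x$ has the lift $(\tilde x,\tilde x)$ for every $\tilde x$ over $x$. Points of $Y$ with a chosen lift form a finite branched cover of $Y$, so taking a maximum over lifts preserves plurisubharmonicity.

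Fix $\tilde p$ over $p$. For $x\in P_0$, let $\tilde x$ be a point over $x$ joined to $\tilde p$ by a path over $P_0$. Let $\Omega_T\subset S$ be the open set of endpoints of paths from $\tilde p$ whose projections meet at most $T$ cells.

LEMMA 3. *Each fiber of $\Omega_T$ over $\Delta$ has at most $e^{C\ell T}$ points. For $|\lambda|=R$, at most $|J|^2e^{C\ell T}$ solutions of $A=B=\lambda$ with $z,\bar\zeta\in\frac12\Delta$ have a lift in $\overline\Omega_T\times\overline\Omega_T$.*

*Proof.* The cells met by a path form a connected union containing $P_0$, and there are at most $C^T$ such unions. Each contains at most $\Lambda\ell T$ users, and its complement has at most $4T$ components. A loop in the union winds equally often around all users of one component. So paths in the union with a given end in $\Delta$ reach at most $2^{\Lambda\ell T+4T}$ points of $S$.

For a solution as in the statement, $\tilde z$ and $\tilde w$ lie next to points of $\Omega_{T+4}$ over $a_i$ and $a_k$. These two points determine the branches in Lemma 1(ii). □

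LEMMA 4. *Let $K=n\kappa$, $L=\log K\ge\ell$ and $k=\lceil L\rceil$. If $n\ge CL$ and $\tau\ge C\sqrt{L/n}$, there are a radius $\varrho\asymp s\sqrt{L/\ell}$ admissible in setting (I) and a holomorphic function $G$ on $Y$ such that:*

*(i) $|G|\ge1$ at the real points of $P_0$;*

*(ii) $|G|\le e^{C_0k}$ on $Y_0$;*

*(iii) $|G|\le e^{-k}$ at the points of $Y_0$ where $z$ or $\bar\zeta$ is outside $\frac12\Delta$.*

*Proof.* Take a square of cells in $M$ that contains $P_0$ and has side $b=s\lceil C_1\sqrt{L/\ell}\rceil$. This is possible because $n\asymp\ell/s^2$, so $b\asymp\sqrt{L/n}$. Use $b$ as unit of length and $p$ as origin.

One side of the square is at distance at least $1/3$ from $P_0$. Consider discs of a small absolute radius around its two ends and its midpoint. For any triple with one point in each disc, $|\Gamma(x,\bar x)|\ge c$ on $P_0$. If $C_1$ is large, each disc contains a group of $k$ users at mutual distances at least $c/\sqrt k$, taken from nonadjacent cells. Match the three groups into $k$ triples, and let $G_0$ be the product of their functions (4). Then $|G_0|\ge C_2^{-k}$ on $P_0$.

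Let $\Delta$ have radius $C_3$, and consider a point of $Y_0$. Call a triple exceptional if one of its users is the nearest in its group to $z$ or to $\bar\zeta$, ties being broken arbitrarily. There are at most six exceptional triples.

Put $d_j=\max(|z-a_j|,|\zeta-\bar a_j|)$. Lemma 1 gives $|r_j|\ge d_jR^{-5}$. In any triple, $|\Gamma|\le CC_3\min d_j$, and the two larger $d_j$ are at least $c$. So each exceptional factor is at most $CC_3R^{15}$.

For the other factors use $|\Gamma|\le C(1+|z|)(1+|\zeta|)$. For $m\ge2$, the $m$th nearest user of a group is at distance at least $c\sqrt{m/k}\,(1+|z|)$ from $z$, and likewise for $\bar\zeta$. Since $k!\ge(k/e)^k$,

$$|G_0|\le(CC_3R^{15})^6\,C^k\big((1+|z|)(1+|\zeta|)\big)^{-(k-6)/2},$$

with $C$ independent of $C_3$. Here $R\le e^{100k}$, and $k\ge36$ because $n\ge CL$ is large. For large $C_3$ the function $G=C_2^kG_0$ has the required properties. □

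THEOREM 2. *For every $\Lambda$ there is a constant $C$ with the following property. Let $L=\log(n\kappa)$ and $n\ge CL$. Let the users be $(\ell,\Lambda)$-even with $\ell\le L$, and let condition $(\kappa,\tau)$ hold with $\tau=C\sqrt{L/n}$. Then the number of stationary points of $F$ in $M$ is at most*

$$n\exp\Big(\frac{CL}{\log(2L/\ell)}\Big).$$

*Proof.* Take $\Delta$ and $G$ from Lemma 4, and put $\rho=\varrho/s\asymp\sqrt{L/\ell}$. Start a planar Brownian motion in $P_0$ and stop it when it leaves $\Delta$. It meets a cell whose center is at distance $ds$, $d\ge1$, with probability at most $\log(4\rho/d)/\log(4\rho)$. So the expected number of cells it meets is $O(\rho^2/\log(4\rho))$.

Let $\varphi(\tilde z)$ be the probability that the lifted motion, started at $\tilde z$, visits $S\setminus\Omega_T$ at a positive time before it is stopped. This function is superharmonic on $S$ and equals $1$ outside $\overline\Omega_T$. By Markov's inequality, we can take $T=C\rho^2/\log(4\rho)$ so that $\varphi(\tilde x)\le1/(4C_0+4)$ for all $x\in P_0$. Define

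$$v=\max_{\text{lifts}}\Big(\log|G|+k-(C_0+1)k\,\big(\varphi(\tilde z)+\varphi(\tilde w)\big)\Big)_+ .$$

This function is psh, and $v\ge k/2$ at the real points of $P_0$. On $Y_0$ it is at most $(C_0+1)k$. It is positive there only if $z,\bar\zeta\in\frac12\Delta$ and some lift lies in $\overline\Omega_T\times\overline\Omega_T$. By Lemma 1(i), Proposition 1 applies.

With Lemma 3, we find at most $C|J|^2e^{C\ell T}$ stationary points in $P_0$. Now $|J|\le CL$ and $\ell T\le CL/\log(2L/\ell)$, and $M$ has at most $4n$ cells. □

REMARK. For bounded $\ell$ and $\kappa\le n^{O(1)}$, there are thus at most $n^{1+O(1/\log\log n)}$ interior local optima. The exponent $1$ cannot be lowered. Put one user at the center of each cell and let $q_j(t)=e^{-10t/s}$. Every user is then a strict local maximum, and for large $n$ the hypotheses hold with $\kappa=n$.

The linear, exponential and mixed test problems of [16] with uniformly random users satisfy the hypotheses with $\ell=\lceil\log n\rceil$ and $\kappa=n^3$, with probability tending to one. For them the bound is polynomial in $n$.

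## 6. A Bound Polynomial in the Bit Length

The bound of Theorem 2 is nearly exponential in the number of digits of the weights. To remove this dependence we show that, for most sign patterns, $A$ and $B$ are not small together. The following lemma is proved in the Appendix.

LEMMA 5. *There is an absolute integer $c_0$ such that the following holds for all large integers $Q$, with $H=Q^{1/20}$. Let $f,f_\alpha,f_\beta,f_\gamma$ be holomorphic maps from $\{|y|\le10\}$ to $\mathbb C^2$ of norm at most $e^H$. The indices range over three separate sets, $\gamma$ over $Q$ values and $\alpha,\beta$ over $Q^{c_0}$ values each. Assume:*

*(a) $|f_\gamma-f_{\gamma'}|\ge e^{-H}$ on the unit disc whenever $\gamma\ne\gamma'$;*

*(b) on a subset of the unit disc of at least half its area, for all $\alpha\ne\alpha'$ and $\beta\ne\beta'$, the first coordinates of $f_\alpha-f_{\alpha'}$ and $f_\beta-f_{\beta'}$, and the determinant of these two vectors, have modulus at least $e^{-H}$.*

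*Then $\min_{|y|\le1}|f+f_\alpha+f_\beta+f_\gamma|<e^{-Q^2}$ for at most a proportion $Q^{-1/10}$ of the triples $(\alpha,\beta,\gamma)$.*

Throughout this section we assume:

**(W)** The problem is Weber's. The users are $(1,\Lambda)$-even and at mutual distances at least $s/\Lambda$. The coordinates and weights are rational, with numerators and denominators at most $2^L$ in modulus, where $L\ge\max(2,\log n)$.

In the next two lemmas $L$ is large in terms of $\Lambda$. We take $K=4^L$ and measure lengths in units of $s$, which does not change the $u_j$. The disc $\Delta\subset M$ is centered at the center $p$ of a cell $P_0$ and has radius $10(T+100)$, where $T=O(\log L)$ is fixed in Lemma 7.

Put $t=\lceil\log L\rceil$ and $\delta=e^{-L}R^{-10}/100$. A *partial sum* is a map

$$f_I=(A_I,B_I)=\sum_{j\in I}\pm2w_j\,(u_j,1/u_j),\qquad\emptyset\ne I\subset J,\quad|I|\le8c_0t .$$

LEMMA 6. *There are an absolute constant $c_1$ and a union $N$ of open discs of total radius at most $e^{-L/2}$, containing the $e^{-L}$-neighborhoods of the users in $J$, with the following property. Let $z\in\Delta\setminus N$, and let $\bar\zeta\in\Delta$ be at distance at least $\delta$ from the users. Then:*

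*(a) $|f_I|\ge\exp(-L^{c_1})$ whenever the users of $I$ are not on one circle;*

*(b) unless $\zeta$ lies in a set of area at most $\delta^2$ depending on $z$, all $A_I$, and all $\det(f_I,f_{I'})$ with $I\cap I'=\emptyset$, have modulus at least $\exp(-L^{c_1})$.*

*Proof.* Let $E$ be one of the functions in (b). No branch of $E$ vanishes identically. Indeed $A_I$ is unbounded as $\zeta\to\bar a_k$ with $k\in I$, and the determinant is unbounded as $(z,\zeta)\to(a_i,\bar a_k)$ with $i\in I'$, $k\in I$.

Multiply together the $2^{O(t)}=L^{O(1)}$ functions obtained from $E$ by changing signs of the $u_j$. The product is rational in $z,\zeta$. Remove all factors $z-a_j$ and $\zeta-\bar a_j$ belonging to the users involved, and clear numerical denominators. We obtain a nonzero polynomial $[E]$ with Gaussian integer coefficients, whose degree and logarithmic height are $L^{O(1)}$. In the region considered,

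$$|[E]|\le|E|\exp(L^{O(1)}).$$

Put into $N$ the discs of radius $e^{-L}$ about the roots of the leading coefficient of $[E]$ with respect to $\zeta$. If $z\notin N$ and $\zeta$ is at distance at least $\delta e^{-L}$ from the roots of $[E](z,\cdot)$, then $|[E]|\ge\exp(-L^{O(1)})$. This gives the estimate in (b).

For (a), consider an irreducible component of $\{[A_I]=0\}$ and a choice of branches along it. By Corollary 1, $A_I+mB_I$ vanishes identically there for at most one $m$. So $[A_I]$ and $[A_I+mB_I]$ are coprime for some positive integer $m\le L^{O(1)}$. Eliminating $\zeta$ by the resultant gives a nonzero polynomial

$$U[A_I]+V[A_I+mB_I]$$

in $z$ alone, with Gaussian integer coefficients. The degrees and logarithmic heights of $U$ and $V$ are $L^{O(1)}$. Put the discs of radius $e^{-L}$ about its roots into $N$. This gives (a).

Since $|J|=O(\log^2L)$, there are at most $e^{L/10}$ partial sums. The bounds on the exceptional sets follow. □

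Fix an absolute integer $b$ such that $Q=b^t\ge\max(L^{60},L^{20c_1})$. Let $W$ be the disc about $p$ of radius $C_4(\log L)^{1/3}$, with $C_4$ chosen in Theorem 3. Let $\widetilde W$ be the component of its preimage in $S$ that contains $\tilde p$. It has $2^{O((\log L)^{2/3})}\le L$ sheets.

Call $\tilde z\in S$ *good* if $z\notin N$ and $|(A,B)|\ge e^{-Q^2}$ at every point of $Y$ having a lift $(\tilde z,\tilde w)$ with $\tilde w\in\widetilde W$. The good points form a closed set.

LEMMA 7. *There is $T=O(\log L)$, independent of $C_4$, such that for $x\in P_0$, Brownian motion on $S$ started at $\tilde x$ reaches a good point before leaving $\Omega_T$ with probability at least $1-3L^{-3}$.*

*Proof.* Group the cells into $5\times5$ blocks. A user in the central cell of a block is interior to the convex hull of users in the four corner cells. So each block contains four users that are not on one circle. Fix such a quadruple for each block, and let $g$ be the automorphism of $S$ that changes the signs of its four $e_j$. Quadruples of nonadjacent blocks are disjoint.

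*Most points of a large orbit are good.* Take $k=(2c_0+1)bt$ disjoint quadruples, and an orbit of the group they generate over some $z\notin N$. Goodness can fail only at points of $Y_0$. There $\bar\zeta$ is at distance at least $100\delta$ from the users, by Lemma 1(i). Cover this part of $W$ by discs whose radius is $1/20$ of the distance from their center to the users. Counted on all sheets of $\widetilde W$, at most $L^3$ discs are needed.

Fix one of them, and let $y$ be $\zeta$ rescaled so that the disc becomes $|y|\le1$. Arrange the quadruples in rows of length $b$. An index $\gamma$ selects one quadruple from each of the first $t$ rows. The indices $\alpha$ and $\beta$ do the same for the next $c_0t$ rows and the last $c_0t$ rows.

Let $f=(A,B)$ at a given point of the orbit. Let $f_\alpha,f_\beta,f_\gamma$ be the changes in $f$ caused by the selected sign changes. Their differences are partial sums over whole quadruples, so Lemma 6 gives the hypotheses of Lemma 5. Averaging over the given point, at most a proportion $Q^{-1/10}\le L^{-6}$ of the orbit fails on this disc. Hence all but a proportion $L^{-3}$ of the orbit is good.

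*The motion equidistributes on such an orbit.* Observe the motion each time its projection has moved distance $20$ from the previous observation. Let $\Pi(\tilde z,\cdot)$ be the transition kernel, and let $g$ belong to the block of $z$. Because the users are separated, $\tilde z$ and $g\tilde z$ are joined by a Harnack chain of bounded length over the disc of radius $20$. So $\Pi\ge c\,g_*\Pi$, and we may write

$$\Pi=c\,\tfrac12(\Pi+g_*\Pi)+(1-c)\Pi'$$

with a probability kernel $\Pi'$. Use this decomposition at the first observation in each block. Thus with probability $c$ we activate the block, make a step, and then apply $g$ or not according to a fair coin. All kernels commute with all sign changes, so the coins may be tossed at the end.

Stop one step after $Ck$ distinct blocks have been observed. The path has then met at most $T=O(k)$ cells. By Chernoff's bound, at least $4k$ blocks have been activated, except with probability $L^{-3}$. Among them are $k$ pairwise nonadjacent blocks. Conditionally on everything except their coins, the final point is uniform on an orbit as above. The last step is uniform on a circle, so it ends in $N$ with probability at most $e^{-L/2}$. Adding the three failure probabilities proves the lemma. □

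THEOREM 3. *For every $\Lambda$ there is a constant $C$ such that, under (W), $F$ has at most $nL^C$ stationary points in $M$ at distance at least $C\log L$ cell sides from its boundary.*

*Proof.* For bounded $L$ the number of cells is bounded, and the statement is vacuous when $C$ is large. So let $L$ be large. It suffices to bound by $L^C$ the number of stationary points in a cell $P_0$ with $\Delta\subset M$. Take $p$ as origin.

The six monomials $z^i\zeta^j$ with $i\le1$, $j\le2$ are linearly independent on $\zeta=\bar z$. Fix five points such that interpolation by these monomials at them and at $0$ is uniquely solvable. Dilate the five points by a large constant and replace them by nearby users $a_1,\dots,a_5$. This gives a combination $P$ of the monomials, with bounded coefficients, which vanishes at each $(a_j,\bar a_j)$ and for which

$$G=P(z,\zeta)\Big/\prod_{j=1}^5(\zeta-\bar a_j)$$

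satisfies $|G|\ge1$ on $P_0$. The function $G$ is holomorphic on $Y$, and Lemma 1(i) gives $\log|G|+1\le C_5L$ on $Y_0$. For large $|\zeta|$ we have $|G|\le C(1+|z|)|\zeta|^{-3}$. Choose $C_4$ so that $|G|<1/e$ when $\bar\zeta\notin\frac12W$.

Let $E$ be the set of good points of $\overline\Omega_T$. Let $\varphi(\tilde z)$ be the probability of hitting $E$ before leaving $\Omega'=\Omega_{T+100}$. With the usual regularization on a polar set, $\varphi$ is subharmonic off $E$ and vanishes outside $\overline{\Omega'}$. It is superharmonic in $\Omega'$, with Riesz measure $\mu$ carried by $E$. By Lemma 3, $E$ is covered by $L^C$ coordinate discs whose doubles lie in $\Omega'$. Since $0\le\varphi\le1$, it follows that $\mu(E)\le L^C$.

Define

$$v=\max_{\text{lifts with }\tilde w\in\widetilde W}\big(\log|G|+1-C_5L(1-\varphi(\tilde z))\big)_+ ,$$

and $v=0$ if there is no such lift. Then $\{v>0\}\cap Y_0$ is relatively compact. Lemma 7 gives $v\ge1/2$ on $P_0$. Near a common zero of $A$ and $B$, no lift in the maximum has $\tilde z\in E$, so $v$ is psh there. As in Proposition 1, the common zeros with $v>0$ are therefore isolated. Hence $P_0$ contains at most $2\Phi(0)$ stationary points, with $\Phi$ as in (3).

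On $Z$, the negative part of the Riesz measure of $v$ is at most $C_5L$ times the pullback of $\mu$, summed over the lifts. Pushing forward by $A$ and applying Jensen's formula gives

$$\Phi(0)\le\sup_{|\lambda|=R}\Phi(\lambda)+C_5L\int_E\ \sum_{\tilde w}\Big(\log\frac R{|A|}\Big)_+\,d\mu(\tilde z). \tag{5}$$

The inner sum runs over the zeros of $(A-B)(\tilde z,\cdot)$ in $\widetilde W$, with multiplicity.

The first term of (5) is at most $L^C$ by Lemma 3, since $\widetilde W\subset\Omega'$. In the second term, each logarithm is at most $\log R+Q^2+1\le L^C$, because $\tilde z$ is good.

It remains to count the zeros. On a disc of radius $10$ about some $\bar a_j$, multiply $A-B$ by the square roots of $\zeta-\bar a_l$ for the users in that disc. Then take the product over the boundedly many sheets of a component over the disc. The result is holomorphic in $\zeta$ and bounded by $e^{CL}$. Its modulus at the center is at least $e^{-CL}$, because only the $j$th term of $A$ survives there and $z\notin N$. By Jensen's formula it has $O(L)$ zeros within distance $2$ of the center. These smaller discs cover $W$, so the inner sum has at most $L^3$ terms. Thus $\Phi(0)\le L^C$. □

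## 7. A Superlinear Example

LEMMA 8. *Every real polynomial $P$ on $R^2$ of degree at most $D$ is a limit, uniformly on compact sets, of Weber objectives with at most $\binom{D+2}2$ users, all tending to infinity.*

*Proof.* The coefficient of $x^i\bar x^j$ in the Taylor series of $|x-a|$ at $0$ is a nonzero constant times $|a|a^{-i}\bar a^{-j}$. These functions of $a$ are linearly independent. So we can fix $\binom{D+2}2$ points whose distance functions have Taylor polynomials of degree $D$ forming a basis. Let $F_\varepsilon$ be the combination with Taylor polynomial $\varepsilon^DP(x/\varepsilon)$. Its weights stay bounded as $\varepsilon\to0$, so $\varepsilon^{-D}F_\varepsilon(\varepsilon x)=P(x)+O(\varepsilon)$. The left side is a Weber objective of the required kind. □

THEOREM 4. *For all large $n$ there is a Weber problem with at most $n$ users and at least $cn^{3/2}$ strict local minima.*

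*Proof.* Let $m\ge2$ and

$$F_1(x)=\sum_{l=0}^{2m-1}(-1)^l|x-e^{\pi il/m}| .$$

A rotation by $\pi/m$ changes the sign of $F_1$. Its Taylor series at $0$ begins with a nonzero multiple of $x^m+\bar x^m$. So we can choose distinct radii $\rho_1,\dots,\rho_k\in(0,1)$ with $F_1(\rho_i)\ne0$. Along each circle $|x|=\rho_i$ there are $m$ thin annular sectors, with disjoint interiors, such that $F_1$ is positive on the radial sides and negative at an interior point of that circle.

Let $P=\prod_i(|x|^2-\rho_i^2)^2$. For large $\theta$, the function $F_1+\theta P$ is positive on the boundary of each of the $km$ sectors and negative somewhere inside. This persists when $\theta P$ is replaced by a close approximation from Lemma 8. Each sector then contains a local minimum.

After a similarity, all users and sectors lie in $M$. A circle through all users could only be the image of the unit circle, which the sectors avoid. So Theorem 1 shows that these minima are isolated stationary points, and hence strict. Take $m=\lfloor n/4\rfloor$ and $k=\lfloor\sqrt n/5\rfloor$. □

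## 8. Concluding Remarks

For evenly spread users and polynomially bounded data, analytic attraction and repulsion create hardly more interior local optima than there are users. The bounds rest on the condition $q_j'(0)\ne0$, which makes each user a pole of the complexified gradient. The same slope fixes the constants of the d.c. decomposition in [16].

We have not obtained a bound polynomial in $n$ alone. For unrestricted Weber problems, the largest number of isolated stationary points is known only to lie between $cn^{3/2}$ and an exponential. Other gauges, optima on the boundary of $M$, and the boundary strip in Theorem 3 are not treated. The constants have not been optimized.

## Appendix: Proof of Lemma 5

We use one elementary estimate. Suppose that a polynomial $P$ in one variable has degree less than $d$, a coefficient of modulus $\mu$, and no root within $\varepsilon\le1$ of $w$. Comparing each linear factor at $w$ and on the unit circle gives

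$$|P(w)|\ge\mu\big(\varepsilon/(2+|w|)\big)^d. \tag{6}$$

Suppose that the lemma fails. Call $(\alpha,\beta)$ *rich* if the minimum is below $e^{-Q^2}$ for at least $m=\lceil Q^{0.9}/2\rceil$ values of $\gamma$. At least a proportion $Q^{-0.1}/2$ of the pairs are rich.

*Step 1: an auxiliary polynomial.* Let $d=\lceil2Q^{0.7}\rceil$ and $D=\lceil Q^{1.1}\rceil$, so that $d^3>QD$. There is a polynomial $\Psi(y,X_1,X_2)$, of degree less than $d$ in each variable and with largest coefficient of modulus $1$, such that every $\Psi(y,-f_\gamma(y))$ vanishes to order $D$ at $0$. For $|y|\le10$ and $|X|\le4e^H$, both $\Psi$ and its gradient are $\exp(O(Q^{0.75}))$.

For a rich pair, put $E(y)=\Psi(y,(f+f_\alpha+f_\beta)(y))$, and let $y_\gamma$ be the $m$ minimizing points. Schwarz's lemma gives $|E(y_\gamma)|\le e^{-D}$. By (a) and Cauchy's estimate, the $y_\gamma$ are at mutual distances at least $e^{-3H}$. So the Lagrange interpolant of $E$ at these points is at most

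$$me^{-D}(11e^{3H})^m\le e^{-D/2}$$

on $|y|\le10$. On the unit disc the interpolation error is at most $(2/9)^m\exp(O(Q^{0.75}))$. Hence $|E|\le\exp(-Q^{0.85})$ there.

By (6) with $\varepsilon=1/d$, there is a point $y_0$ in the set of (b) at which $\Psi_0=\Psi(y_0,\cdot,\cdot)$ has a coefficient of modulus at least $e^{-dH}$. Put $X^{\alpha\beta}=(f+f_\alpha+f_\beta)(y_0)$. For rich pairs,

$$|\Psi_0(X^{\alpha\beta})|\le\exp(-Q^{0.85}). \tag{7}$$

*Step 2: the rich points lie near a curve.* Regard $\Psi_0$ as a polynomial in $X_2$, and let $\psi(X_1)$ denote its roots. Call the following values of $X_1$ special:

- the value $0$;
- the zeros of the coefficient polynomial that contains the largest coefficient of $\Psi_0$;
- the poles and branch points of the $\psi$;
- the isolated zeros of the $\psi''$.

There are $d^{O(1)}$ special values. By (b), for each $\beta$ at most one $\alpha$ puts $X_1^{\alpha\beta}$ within $e^{-2H}$ of a given special value. Discard these $d^{O(1)}Q^{c_0}$ pairs.

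For any other rich pair, (6) shows that $\Psi_0(X_1^{\alpha\beta},\cdot)$ has a coefficient of modulus at least $e^{-5dH}$. A second use of (6), together with (7), yields a root with

$$|X_2^{\alpha\beta}-\psi(X_1^{\alpha\beta})|\le\varepsilon:=\exp(-Q^{0.1}).$$

*Step 3: few points of a sumset lie near a curve.* A holomorphic function $g$ on a disc of radius $r$, which has no zeros and takes each value at most $p$ times, satisfies $|g'/g|\le4p/r$ at the center [10, Chapter 5]. Each $\psi''$ is algebraic, and is either constant or takes each value at most $d^{O(1)}$ times.

Cover the remaining values of $X_1$, all of modulus at most $3e^H$, by $d^{O(1)}H$ discs. Choose each radius to be $d^{-C}$ times the distance from the center to the special values. On each disc, every root then satisfies $|\psi''-\sigma|\le|\sigma|/2$ for some constant $\sigma$. Classify the remaining rich pairs by disc and root.

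Suppose that one class contains all four pairs in $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$. The four points form a parallelogram. Let $\xi$ and $\eta$ be the first coordinates of its sides. The mixed second difference of $\psi$ over it is at most $4\varepsilon$ in modulus. It also equals $\xi\eta$ times an average of $\psi''$. By (b), $|\sigma|\le8\varepsilon e^{2H}$.

Taylor's formula now shows that the two sides are $\xi(1,\psi')$ and $\eta(1,\psi')$ up to errors $\varepsilon e^{O(H)}$, with $\psi'$ evaluated at one vertex. Their determinant is at most $\varepsilon e^{O(H)}<e^{-H}$, contrary to (b).

Each class is therefore a bipartite graph without four-cycles, and has at most $2Q^{3c_0/2}$ edges. So the proportion of rich pairs is at most $Q^{C-c_0/2}$, with $C$ independent of $c_0$. For $c_0>2C+1$ this is a contradiction. □
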